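\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\N}{\mathsf{N}}
\newcommand{\cN}{\tilde{\mathsf{N}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\va}{\bm{a}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vsig}{\bm{\sigma}}
\newcommand{\vtau}{\bm{\tau}}
\newcommand{\defeq}{\triangleq}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Example}[Lemma]{Example}
\newenvironment{Proof}{\noindent\emph{Proof:}}%
  {\hspace*{\fill}$\blacksquare$\smallskip}

\begin{document}

\title{A Short Proof of the Double-Cover Inequality\\
       for Log-Supermodular Factor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph covers connect the partition sum of a factor graph with its Bethe
approximation. Vontobel considered binary log-supermodular normal factor
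graphs whose function nodes, apart from equality nodes, have degree at most
three. He showed that the partition sum of a double cover is at most the
square of the partition sum of the base graph. We give a short,
self-contained proof that uses no holographic transform, no induction, and
no correlation inequality. Its main point is that an even function of at
most three signs is a quadratic polynomial.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\N$ be a normal factor graph (NFG)~\cite{Forney} with non-negative
local functions and partition sum $Z(\N)$. The Bethe approximation of
$Z(\N)$ is the limit superior, as $M \to \infty$, of the $M$-th root of the
average partition sum of the $M$-covers of $\N$~\cite{VontobelCovers}. The
first non-trivial case is $M = 2$. Here one would like to know whether
\begin{align}
  Z(\cN) &\leq Z(\N)^2
  \label{eq:main}
\end{align}
for every double cover $\cN$ of $\N$.

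Vontobel~\cite[Theorem~5]{VontobelDouble} established~\eqref{eq:main} for
binary log-supermodular NFGs in which every function node is an equality
node or has degree two or three. His argument applies a holographic
transform and then checks that the transformed local functions are
non-negative. The check involves a $4 \times 4$ matrix, a
$4 \times 4 \times 4$ array with a case analysis for some of its entries,
and a formula for equality nodes that is stated without proof.

Two other proofs allow arbitrary degrees, and both rest on a correlation
inequality. Ruozzi~\cite{Ruozzi} had already treated all $M$-covers. He
proved a new variant of the four-function theorem~\cite{AD} by induction,
using majorization and the original four-function theorem.
Csikv\'ari~\cite[Theorem~6.4]{Csikvari} gave a simpler proof for double
covers. As we recall it, that proof is an induction that fixes the two
copies of one variable at a time and bounds the mixed terms by the FKG
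inequality~\cite{FKG}. Such an argument is brief once the FKG inequality has
been proved.

The aim of this paper is to prove Vontobel's theorem from the definitions
alone. We fix the unordered pair of values above every edge. The joint
weight of the two copies of a function node is then an even function of at
most three independent signs. Its \emph{logarithm} is therefore quadratic,
and log-supermodularity says that the quadratic coefficients are
non-negative. This observation replaces all the local calculations
of~\cite{VontobelDouble}. It also covers equality nodes and local functions
with zeros, without a limiting argument.

The ingredients have the following precedents.
\begin{itemize}

\item Comparing two expansions that differ only in their signs is the
  strategy of~\cite{VontobelDouble}. For pairwise models,
  Csikv\'ari~\cite[Section~3]{Csikvari} carries it out by fixing unordered
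  pairs, as we do, and using the high-temperature expansion. This is a form
  of the classical method of duplicate variables (see,
  e.g.,~\cite{Lebowitz}). A recent expansion for double covers of Ising
  models appears in~\cite{Watanabe}.

\item Folding, and the description of symmetric sublattices by blocks,
  appear in the work of Gandolfi~\cite{Gandolfi}.

\item Even distributions on three signs are known to have only pairwise
  interactions~\cite{MW}. Their log-supermodular version is related to
  ferromagnetic Ising models in~\cite[proof of Theorem~65]{BGJRZ}.

\end{itemize}
Our contribution is to combine these ideas into a direct proof. None of the
cited results is assumed in it.

\subsection{Overview}

Section~\ref{sec:nfg} fixes the notation. Section~\ref{sec:folding} rewrites
the partition sum of a double cover, and Section~\ref{sec:lsm} proves the
theorem. Section~\ref{sec:conclusion} comments on the scope of the argument.

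\section{Normal Factor Graphs and Their Double Covers}
\label{sec:nfg}

We write the binary alphabet as $\{ \pm 1 \}$, with $-1$ in place of $0$. An
NFG $\N$ has a finite set $\E$ of edges, each carrying a binary variable,
and a finite set of function nodes. A node $f$ with incident edges $\E_f$
represents a local function
$f: \{ \pm 1 \}^{\E_f} \to \mathbb{R}_{\geq 0}$, and $|\E_f|$ is its degree.
The partition sum is
\begin{align*}
  Z(\N) &\defeq \sum_{\va \in \{ \pm 1 \}^{\E}} \prod_f f(\va_f),
  \qquad \va_f \defeq (a_e)_{e \in \E_f}.
\end{align*}
A function $f$ is \emph{log-supermodular} if
\begin{align*}
  f(\va) \, f(\va') &\leq f(\va \wedge \va') \, f(\va \vee \va')
\end{align*}
for all $\va, \va'$, where $\wedge$ and $\vee$ are the componentwise minimum
and maximum. An \emph{equality function} is $1$ if all its arguments agree
and $0$ otherwise. It is log-supermodular.

A \emph{double cover} $\cN$ has two copies of every node and two copies of
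every edge. For $e \in \E_f$, the two copies of $e$ are attached to
different copies of $f$. Put $\tau_{f,e} \defeq +1$ if the first copy of $e$
is attached to the first copy of $f$, and $\tau_{f,e} \defeq -1$
otherwise.\footnote{If an edge is allowed to have both ends at the same
node, then each end gets its own sign and counts as its own argument of $f$.
Nothing else changes.} The vector $\vtau$ of these signs determines $\cN$.
The choice $\vtau = \bm{1}$ gives two disjoint copies of $\N$, whose
partition sum is $Z(\N)^2$.

\section{Folding a Double Cover}
\label{sec:folding}

Let $f$ be a local function and let $\I \subseteq \E_f$. Fix the arguments
outside $\I$ to some values $\vc$. We call
\begin{align}
  h(\vs) &\defeq f(\vc, \vs) \, f(\vc, -\vs),
  \qquad \vs \in \{ \pm 1 \}^{\I},
  \label{eq:fold}
\end{align}
a \emph{fold} of $f$.

A configuration of $\cN$ is specified by
\begin{itemize}
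\item the set $\D \subseteq \E$ of edges whose two copies disagree,
\item the common values $\vc \in \{ \pm 1 \}^{\E \setminus \D}$ above the
  other edges, and
\item the values $\vsig \in \{ \pm 1 \}^{\D}$ on the first copies of the
  edges in $\D$.
\end{itemize}
At an edge $e \in \E_f \setminus \D$, both copies of $f$ see $c_e$. At an
edge $e \in \E_f \cap \D$, the first copy sees $\tau_{f,e} \sigma_e$ and the
second sees $-\tau_{f,e} \sigma_e$. Hence
\begin{align}
  Z(\cN)
    &= \sum_{\D, \vc} \ \sum_{\vsig} \ \prod_f
       h_f^{\D,\vc} \big( (\tau_{f,e} \, \sigma_e)_{e \in \E_f \cap \D} \big),
  \label{eq:folded:sum}
\end{align}
where $h_f^{\D,\vc}$ is the fold of $f$ with $\I = \E_f \cap \D$ and with
the other arguments taken from $\vc$. The folds do not depend on the cover.

\section{Log-Supermodular NFGs of Small Degree}
\label{sec:lsm}

Call a local function \emph{admissible} if it is log-supermodular with at
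most three arguments, or if it is an equality function with any number of
arguments. The following statement
contains~\cite[Theorem~5]{VontobelDouble}, and it also allows half edges and
nodes of degree one.

\begin{Theorem}
  \label{thm:main}
  If all local functions of the binary NFG $\N$ are admissible, then
  $Z(\cN) \leq Z(\N)^2$ for every double cover $\cN$ of $\N$.
\end{Theorem}

\begin{Proof}
  By Lemma~\ref{lem:fold} below, every fold in~\eqref{eq:folded:sum} is a
  polynomial with non-negative coefficients. The sum of a monomial
  $\prod_{e \in \D} \sigma_e^{n_e}$ over $\vsig$ is $0$ or $2^{|\D|}$. So
  the right-hand side of~\eqref{eq:folded:sum} is a polynomial in $\vtau$
  with non-negative coefficients. Among sign vectors it is largest at
  $\vtau = \bm{1}$, where it equals $Z(\N)^2$.
\end{Proof}

\subsection{Admissible Function Nodes}

\begin{Lemma}
  \label{lem:fold}
  Every fold $h$ of an admissible function $f$ agrees on $\{ \pm 1 \}^{\I}$
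  with a polynomial that has non-negative coefficients.
\end{Lemma}

\begin{Proof}
  The fold is even, i.e., $h(-\vs) = h(\vs)$. It is also log-supermodular,
  because both factors in~\eqref{eq:fold} are (negation exchanges $\wedge$
  and $\vee$). We may assume $h \not\equiv 0$.

  The support of $h$ is thus closed under $\wedge$, $\vee$, and negation.
  Identifying $\vs$ with $\{ i : s_i = +1 \}$, the support is an algebra of
  subsets of $\I$, so it consists of all unions of its atoms
  $\B_1, \ldots, \B_k$. In other words, $h(\vs) > 0$ exactly when $\vs$ is
  constant on each of these blocks. We have $k \leq 3$, since either
  $|\I| \leq 3$, or $f$ is an equality function and $k \leq 1$. Choose an
  index in each block $\B_p$, and let $u_p$ be the entry of $\vs$ at that
  index.

  On the support, $\log h$ is an even function of $u_1, \ldots, u_k$. Its
  multilinear expansion has only terms of even degree, and $k \leq 3$, so
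  \begin{align*}
    \log h &= C + \sum_{p < q} J_{pq} \, u_p u_q .
  \end{align*}
  Log-supermodularity, applied to two points that have
  $(u_p,u_q) = (1,-1)$ and $(-1,1)$ and agree on the other blocks, reads
  $4 J_{pq} \geq 0$. Therefore, for all $\vs \in \{ \pm 1 \}^{\I}$,
  \begin{align*}
    h(\vs)
      &= e^{C}
         \prod_{p < q} \big( \cosh J_{pq} + u_p u_q \sinh J_{pq} \big)
         \prod_{p} \prod_{i \in \B_p} \frac{1 + u_p s_i}{2} ,
  \end{align*}
  where the double product at the end is the indicator of the support. All
  coefficients in this expression are non-negative.
\end{Proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Function Nodes of Degree Four}

With four signs, an even function can have a quartic term, and
Lemma~\ref{lem:fold} fails. We recall the following example
from~\cite{BDGJM}. It is not needed for the theorem.

\begin{Example}
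  \label{ex:four}
  For $\vs \in \{ \pm 1 \}^4$, let $w$ be the number of entries equal to
  $+1$, and let $f(\vs) \defeq 2^{\max(0, w-2)}$. The exponent is convex in
  $w$, so $f$ is log-supermodular. The fold $f(\vs) f(-\vs)$ equals
  $2^{|w-2|}$. In its multilinear expansion, $s_1 s_2 s_3 s_4$ has the
  coefficient $(2 \cdot 4 - 8 \cdot 2 + 6)/16 = -1/8$.
\end{Example}

\section{Conclusion and Outlook}
\label{sec:conclusion}

Up to positive factors, the entries of the transformed local functions
in~\cite{VontobelDouble} are the multilinear coefficients of the folds.
Lemma~\ref{lem:fold} shows why they are non-negative without computing them:
for fixed $(\D,\vc)$, the double cover is a zero-field Ising ferromagnet,
possibly with infinite couplings, in which some couplings have had their
signs reversed. In particular, two disjoint copies of $\N$ maximize the
inner sum of~\eqref{eq:folded:sum} for each $(\D,\vc)$ separately.

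By Example~\ref{ex:four}, this argument does not extend to all
log-supermodular function nodes of higher degree. For those,
\eqref{eq:main} is covered by~\cite{Ruozzi,Csikvari}. We do not know whether
the comparison for each fixed $(\D,\vc)$ remains true in that generality.

\end{document}
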